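# Convergence Certificates for Trust-Region Methods Based on Gaussian Processes Trained by Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods with a Gaussian process (GP) surrogate usually refit its hyperparameters by maximum likelihood, whereas their convergence proofs fix the kernel and require the objective to match it. This paper certifies the refitted GP for objectives with a Lipschitz gradient. We treat the squared exponential kernel with automatic relevance determination, and assume that the likelihood is maximized globally over lengthscales no shorter than the trust-region radius.

First, we train the GP on all past data, with a polynomial cap on its amplitude and polylogarithmically many new sites per iteration. Along bounded trajectories with radii at least $k^{-1/2}$, it is fully linear up to logarithmic factors at all but a vanishing fraction of the iterations $k$. In fixed dimension and for bounded level sets, a resulting method almost surely finds an $\epsilon$-stationary point within $\tilde O(\epsilon^{-3\beta/(\beta-1)})$ noisy evaluations, where $\beta\ge2$ is the unknown smoothness of the objective.

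Second, if the objective depends on only $s$ of the variables, a GP trained on $s+3$ random sites, each measured accurately enough, is fully linear with any prescribed probability. This count does not depend on the dimension. For $s\ge2$, it cannot be lowered.

## I. INTRODUCTION

Real-time optimization has to improve a plant whose model is inaccurate and whose measurements are noisy and costly. Derivative-free trust-region methods [1] do so by fitting a surrogate to plant data and minimizing it over a ball of radius $\Delta$. Their analysis rests on *full linearity*: the surrogate should have errors $O(\Delta^2)$ in value and $O(\Delta)$ in gradient, at least with high probability [2], [3]. With such models, an $\epsilon$-stationary point costs $O(\epsilon^{-2})$ iterations and about $\epsilon^{-6}$ noisy evaluations [4].

Shukla, de Avila Ferreira, Faulwasser, Bonvin and Jones [5] asked whether Gaussian processes (GPs) can be certified in this sense. They hoped for a global surrogate that converges faster, and needs fewer points, than linear or quadratic models. Their GP has a squared exponential kernel whose amplitude and lengthscales maximize the marginal likelihood. Their certificate, however, assumes a known kernel, a known bound on the norm of the objective in its reproducing kernel Hilbert space (RKHS), and a bounded Hessian of the model error.

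Later convergence rates for local GP optimization also fix the kernel, and take the objective to be an RKHS element or a sample of the GP [6], [7]. Radial basis function models are fully linear for general smooth objectives, but again with a fixed kernel [8].

Training is not a harmless addition. Maximum likelihood estimation can be ill-posed [9], and it can destroy the convergence of expected improvement [10]. Positive results include error bounds for Matérn kernels with hyperparameters in a compact set [11], and asymptotics of the Gaussian lengthscale in one variable [12]. To our knowledge, full linearity has not been established for the trained GP.

We establish it in two settings, with no RKHS assumption and no assumption on the model error. Both require a nearly global maximizer of the likelihood over lengthscales of at least $\Delta$.

- **All data.** With a cap on the amplitude and a polylogarithmic grid of new sites per iteration, the GP is accurate in mean square along any bounded trajectory (Theorem 1). In fixed dimension and for bounded level sets, this yields the evaluation exponent $3\beta/(\beta-1)$ for objectives of unknown smoothness $\beta\ge2$ (Theorem 2). At $\beta=2$ it equals the exponent 6 above. For $\beta>4$ it is below the exponent 4 obtained in [7] for a known squared exponential kernel and an objective in its RKHS.
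- **Few sites.** If the objective depends on $s$ variables, a GP trained on $s+3$ random sites is probabilistically fully linear, without being told which variables matter (Theorem 3). For $s\ge2$, $s+2$ sites are not enough (Theorem 4).

The first proof combines the be-the-leader argument of online learning [13] with band-limited approximation in the Gaussian RKHS [14]. The second uses the monomial expansion that underlies flat limits of kernels [15], [16]. That marginal likelihood promotes sparsity is known for linear models [17], and sparse trust-region models were built by $\ell_1$ minimization in [18].

Section II describes the model and the algorithm. Section III proves the certificates. Section IV shows on a linear plant that the number of sites is sharp, and Section V concludes.

## II. PRELIMINARIES

### A. Problem statement

We seek a stationary point of
$$\min_{x\in\mathbb R^n} f(x).$$
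An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. A point is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.

**Assumption 1 (Lipschitz gradient).** The gradient $\nabla f$ is Lipschitz with constant $L_g$. □

We say that $f$ has *smoothness* $\beta\ge2$ if its derivatives of order $\lceil\beta\rceil-1$ are locally Hölder with exponent $\beta+1-\lceil\beta\rceil$. Assumption 1 gives smoothness 2.

### B. Surrogate modeling with trained GPs

A datum consists of a site $v_j$, a value $z_j$ and an assigned variance $\tau_j^2>0$. We store $R$ evaluations at one site as their average, with $\tau_j^2=\sigma^2/R$. This changes neither the posterior nor the maximizers of the likelihood. If $\sigma=0$, the $\tau_j$ are regularization parameters.

The kernel is
$$c_\theta(x,x')=\sigma_f^2\exp\Big(-\tfrac12\sum_{i=1}^n\lambda_i(x_i-x_i')^2\Big),\qquad\theta=(\sigma_f,\lambda_1,\dots,\lambda_n),$$
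and $\|\cdot\|_\theta$ is its RKHS norm. Let $\bar C$ be the kernel matrix of the sites, $\Sigma=\operatorname{diag}(\tau_j^2)$ and $Q=\bar C+\Sigma$. Up to a term independent of $\theta$, minus twice the log-marginal likelihood is
$$J(\theta)=z^\top Q^{-1}z+G(\theta),\qquad G(\theta)=\log\det(\Sigma^{-1}Q).\tag{1}$$
By Schur complements, $G$ is nonnegative and does not decrease when data are added. The first term has the standard variational form
$$z^\top Q^{-1}z=\min_g\Big\{\|g\|_\theta^2+\sum_j\frac{(z_j-g(v_j))^2}{\tau_j^2}\Big\},\tag{2}$$
and the minimizer is the posterior mean $m$; see [19].

**Definition 1 (Trained GP).** A GP is *trained over* a set $\Theta$ if $\theta\in\Theta$ and $J(\theta)\le\inf_\Theta J+1$. For a radius $\Delta$, we put
$$\Theta(\Delta)=\{\theta:\ \sigma_f\ge0,\ 0\le\lambda_i\le\Delta^{-2}\}.\qquad□$$

The bound on $\lambda_i$ excludes fits made of narrow spikes at the data.

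Around a center $x_k$ we use the scaled coordinates $u=(x-x_k)/\Delta$ and the parameters $\eta_i=\Delta\sqrt{\lambda_i}\in[0,1]$. In these coordinates, every $g$ in the RKHS has a spectral representation
$$g(u)=\sigma_f\,\mathbb E\big[a(\omega)e^{\mathrm i\omega\cdot u}\big],\qquad\mathbb E|a(\omega)|^2=\|g\|_\theta^2,\qquad\omega\sim\mathcal N(0,\operatorname{diag}(\eta_i^2)).\tag{3}$$
The Cauchy–Schwarz inequality gives, for all $u$ and all multi-indices $\gamma$,
$$|\partial^\gamma g(u)|\le\sigma_f\|g\|_\theta\,\eta^\gamma\,2^{|\gamma|/2}\sqrt{\gamma!}.\tag{4}$$
Writing $\circ$ for the entrywise product, we also have
$$c_\theta(u,u')=\sum_\gamma\phi_\gamma(u)\phi_\gamma(u'),\qquad\phi_\gamma(u)=\sigma_f\,e^{-\|\eta\circ u\|^2/2}\,\frac{\eta^\gamma u^\gamma}{\sqrt{\gamma!}},\tag{5}$$
so that $\|\sum g_\gamma\phi_\gamma\|_\theta^2\le\sum g_\gamma^2$.

### C. Derivative-free trust-region methods

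Let $B(x;\Delta)$ denote the closed Euclidean ball.

**Definition 2 (Fully linear model [2], [3]).** A model $m$ is *$\kappa$ fully linear* on $B(x;\Delta)$ if
$$|m-f|\le\kappa\Delta^2\quad\text{and}\quad\|\nabla m-\nabla f\|\le\kappa\Delta$$
throughout the ball. It is so *with probability $\alpha$* if this event has conditional probability at least $\alpha$, given the earlier iterations. □

We call the iterations $2^{t-1}\le k<2^t$ *epoch* $t$. Put $\delta_t=\sigma2^{-t}$ if $\sigma>0$. If $\sigma=0$, put $\delta_t=2^{-t}$ and replace each average below by a single evaluation.

**Algorithm 1 (Trust-region method with a GP trained on all data).** Choose $x_1$. At iteration $k$ of epoch $t$:

1. **Radius.** Set $\Delta_k=2^{-(k\bmod(t+1))}$.
2. **Model building.** Take the tensor grid with $(n+2)t$ Chebyshev nodes per coordinate in $x_k+\Delta_k[-1,1]^n$. Average $4^t$ evaluations at each node and add the result to the data, with variance $\delta_t^2$. Train the GP on all data over $\Theta(\Delta_k)\cap\{\sigma_f\le2^{nt}\}$. Let $m_k$ be its mean.
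3. **Step calculation.** On $B(x_k;\Delta_k)$, let $x_k^+$ minimize $m_k$ and let $\hat x_k$ minimize $\|\nabla m_k\|$. Report $\hat x_k$.
4. **Plant evaluation.** Estimate $f(x_k)$ and $f(x_k^+)$ by averages of $t^24^t$ evaluations. Add both to the data, with variance $\delta_t^2/t^2$.
5. **Update.** If the estimated decrease is at least $2\delta_t$, set $x_{k+1}=x_k^+$. Otherwise set $x_{k+1}=x_k$.

Cycling through the radii removes the need to know $\beta$. When $\sigma>0$, the GP uses every evaluation with its true noise variance.

## III. CERTIFICATION PROOFS

### A. Training on all data

Define the model error
$$E_k=\max_{B(x_k;\Delta_k)}\big(|m_k-f|+\Delta_k\|\nabla m_k-\nabla f\|\big),$$
and let $I(t,\Delta)$ be the set of iterations of epoch $t$ with $\Delta_k=\Delta$.

**Theorem 1 (The trained GP is accurate in mean square).** Let $f$ have smoothness $\beta\ge2$. Run Algorithm 1, where Steps 1 and 5 may be replaced by any rule that chooses the centers and the radii $\Delta_k\in\{1,\frac12,\dots,2^{-t}\}$ from the past. Almost surely on the event that the centers are bounded, there is a finite $C$ such that, for all $t$ and $\Delta$,
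$$\sum_{k\in I(t,\Delta)}E_k^2\le C\,t^{n+7}\,2^t\,\big(\Delta^{2\beta}+4^{-t}\big).\tag{6}$$
In particular, only a fraction $O(1/t)$ of the iterations of epoch $t$ have both $\Delta_k\ge2^{-t/2}$ and a model that is not $t^{(n+9)/2}$ fully linear. □

*Proof.* Constants may depend on $f,\beta,n,\sigma$ and the sample path, but not on $t$, $\Delta$ or $k$.

Through epoch $t$ there are $M\le C2^tt^n$ data, and $\sum_j\tau_j^{-2}\le C8^tt^{n+1}$. The Gaussian tail bound and the Borel–Cantelli lemma show that, almost surely, all of them satisfy
$$|z_j-f(v_j)|\le C\sqrt t\,\tau_j.\tag{7}$$

Fix $t$ and $\Delta$. All iterations in $I=I(t,\Delta)$ train over the same set. Let $J_k$ be the objective (1) at iteration $k$, and let $J_k^*$ be its infimum over that set.

*Step 1: the optimal value is small.* Let $\chi$ be a smooth, compactly supported function equal to one near all the sampled cubes. Let $\varphi$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals one near the origin. Put
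$$g=(\chi f)*\Delta^{-n}\varphi(\cdot/\Delta).$$
All moments of $\varphi$ of positive order vanish. Taylor's theorem therefore gives, on the sampled cubes,
$$|g-f|+\Delta\|\nabla g-\nabla f\|\le C\Delta^\beta.\tag{8}$$

Take $\theta^*$ with $\lambda_i=\Delta^{-2}$ and $\sigma_f=2^{nt}$. The spectral density of $c_{\theta^*}$ is at least $\sigma_f^2\Delta^n/C$ on the support of $\hat g$. Hence
$$\|g\|_{\theta^*}^2\le C\sigma_f^{-2}\Delta^{-n}\|\chi f\|_{L^2}^2\le C.$$
Hadamard's inequality gives $G(\theta^*)\le\sum_j\log(1+\sigma_f^2/\tau_j^2)\le CMt$. Inserting $g$ in (2) and using (7) and (8), we obtain for all $k\in I$
$$J_k^*\le C\Gamma,\qquad\Gamma:=2^tt^{n+1}(1+4^t\Delta^{2\beta}).\tag{9}$$

*Step 2: the residuals telescope.* Let $R_k$ be the sum of $(z_j-m_k(v_j))^2/\delta_t^2$ over the grid sampled at iteration $k$. Let $\theta_k$ be the trained parameter, and let $k'$ precede $k$ in $I$.

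By (2), $J_k(\theta_k)$ is the sum of $\|m_k\|_{\theta_k}^2$, the weighted squared residuals of $m_k$, and $G(\theta_k)$. The function $m_k$ is admissible in (2) for the smaller data set of iteration $k'$, and $G$ is monotone in the data. Therefore
$$J_k^*+1\ge J_k(\theta_k)\ge R_k+J_{k'}(\theta_k)\ge R_k+J_{k'}^*.$$
For the first element of $I$, the same holds with $J_{k'}^*$ replaced by zero. Summing and using (9),
$$\sum_{k\in I}R_k\le C\Gamma+|I|\le C\Gamma.\tag{10}$$

*Step 3: from the grid to the ball.* Consider $h=m_k-g$ in scaled coordinates, and put $q=(n+2)t$. Since $\|m_k\|_{\theta_k}^2\le C\Gamma$, inequality (4) bounds the Taylor coefficients of $h$ by
$$C2^{nt}\sqrt\Gamma\;2^{|\gamma|/2}/\sqrt{\gamma!}.$$
Let $P$ retain the terms of degree less than $q$ in each variable. On $[-1,1]^n$,
$$|h-P|+\|\nabla h-\nabla P\|\le C2^{nt}\sqrt\Gamma\,2^{-q}=C4^{-t}\sqrt\Gamma.$$

On the grid, (7) and (8) give $|h|\le\delta_t\sqrt{R_k}+C\sqrt t\,\delta_t+C\Delta^\beta$. The Lebesgue constant of the grid is at most $(1+\log q)^n$. Markov's inequality gives $\sup\|\nabla P\|\le\sqrt n\,q^2\sup|P|$ on the cube. Using (8) once more,
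$$E_k\le Ct^3\big(2^{-t}\sqrt{R_k}+2^{-t}\sqrt t+\Delta^\beta+4^{-t}\sqrt\Gamma\big).$$
Squaring and summing with (10) yields $\sum_IE_k^2\le Ct^64^{-t}\Gamma$, which is (6).

For the last claim, divide (6) by $\Delta^4$ and sum over the at most $t+1$ radii $\Delta\ge2^{-t/2}$. The squares of $E_k/\Delta_k^2$ then sum to at most $Ct^{n+8}2^t$. At most $C2^t/t$ of them can exceed $t^{n+9}$. ∎

**Remark 1 (Why refitting does no harm).** At a single iteration, old data may outweigh the new grid and pull the hyperparameters away from a good local fit. Step 2 shows that every poor fit raises the optimal value of $J$ for the later iterations with the same training set $\Theta$. Step 1 limits the total rise. The hyperparameters need not converge or vary slowly. □

**Theorem 2 (Convergence for unknown smoothness).** Let $f$ have bounded level sets and smoothness $\beta\ge2$. Almost surely, Algorithm 1 satisfies
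$$\min_{k\le K}\|\nabla f(\hat x_k)\|=O\big(K^{-(\beta-1)/\beta}(\log K)^{n/2+4}\big).$$
It therefore reports an $\epsilon$-stationary point within $\tilde O(\epsilon^{-3\beta/(\beta-1)})$ evaluations if $\sigma>0$, and within $\tilde O(\epsilon^{-\beta/(\beta-1)})$ evaluations if $\sigma=0$. The constants may depend on $f,\beta,n,\sigma$ and the sample path, and $\tilde O$ hides a factor $\log^{O(n)}(1/\epsilon)$. □

*Proof.* An estimate in Step 4 errs by more than $\delta_t$ with probability at most $2e^{-t^2/2}$. Almost surely this happens only finitely often. From then on $f(x_k)$ is nonincreasing, so the centers are bounded and Theorem 1 applies. Moreover, whether or not the step is accepted,
$$f(x_k)-f(x_k^+)\le f(x_k)-f(x_{k+1})+4\delta_t.$$

If $\nabla m_k(\hat x_k)\ne0$, follow the steepest descent curve of $m_k$ from $x_k$ at unit speed for time $\Delta_k$. The curve stays in the ball, so
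$$\Delta_k\|\nabla m_k(\hat x_k)\|\le m_k(x_k)-m_k(x_k^+).$$
This inequality also holds if the gradient vanishes. Consequently
$$\Delta_k\|\nabla f(\hat x_k)\|\le f(x_k)-f(x_{k+1})+4\delta_t+3E_k.\tag{11}$$

Take $\Delta=2^{-\lceil t/\beta\rceil}$, so that $\Delta^\beta\le2^{-t}$. For large $t$, the set $I(t,\Delta)$ has at least $2^t/(4t)$ elements. Average (11) over this set. The decreases of $f$ have bounded sum, and by (6) the average of $E_k$ is at most $Ct^{n/2+4}2^{-t}$. Dividing by $\Delta$ gives the rate.

The first $t$ epochs use $O(t^{n+1}8^t)$ evaluations if $\sigma>0$, and $O(t^n2^t)$ if $\sigma=0$. This gives the evaluation bounds. ∎

### B. Training on few sites

We now ask how few sites the trained GP needs. In this subsection the amplitude is unrestricted and the error bounds contain no logarithmic factor.

**Theorem 3 (The trained GP is fully linear with probability $\alpha$).** Let Assumption 1 hold, and let $f$ depend on at most $s$ variables, where $1\le s\le n$. Let $\alpha\in(0,1)$. Given $x_k$ and $\Delta>0$, draw $N$ sites independently and uniformly from $x_k+\Delta[-1,1]^n$ and assign them a common variance $\tau^2$. Train the GP over $\Theta(\Delta)$.

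**(a)** Let $N\ge s+3$ and $r\ge1$. Allow up to $l$ further data at arbitrary sites in $x_k+r\Delta[-1,1]^n$. Suppose that every datum has $\Delta^2/r\le\tau_j\le r\Delta^2$ and, given the past, mean square error at most $r^2\Delta^4$. Then $m$ is $\kappa$ fully linear on $B(x_k;\Delta)$ with probability $\alpha$, where $\kappa$ depends only on $n,s,N,l,r,L_g,\alpha$.

**(b)** Let $N\ge C_s\log(2n/(1-\alpha))$, for a suitable $C_s$ depending only on $s$. Use no further data, let the conditional mean square errors be at most $\Delta^4$, and assign $\tau^2=N\Delta^4$. Then the same conclusion holds with $\kappa$ depending only on $s,L_g,\alpha$.

In both cases, $\|\nabla^2m\|\le\kappa$ on the ball on the same event. □

The proof takes four lemmas, all in scaled coordinates. Let $\mathcal M$ be the set of monomials of degree at most $s+2$. Write $|P|$ for the Euclidean norm of the coefficients of a polynomial $P$, and put
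$$\|h\|_N^2=\frac1N\sum_{j=1}^Nh(u_j)^2,\qquad\|h\|_*=\sup_{[-1,1]^n}\big(|h|+\|\nabla h\|+\|\nabla^2h\|\big).$$
Throughout, $p(u)=p_0+\sum_ip_iu_i$ has at most $s$ nonzero slopes.

**Definition 3 (Poised sites).** The sites $u_1,\dots,u_N\in[-1,1]^n$ are *$\rho$-poised for $p$* if $\|P\|_N\ge\rho|P|$ in both of the following cases:

1. $P$ is a combination of $s+3$ monomials of $\mathcal M$.
2. $P-p$ is a combination of the constant and $s+1$ other monomials of $\mathcal M$. □

**Lemma 1 (Random sites are poised).** Fix $p$ and $\delta\in(0,1)$, and draw the sites independently and uniformly. If $N\ge s+3$, they are $\rho$-poised with probability at least $1-\delta$, where $\rho>0$ depends only on $n,s,N,\delta$. If $N\ge C_s\log(2n/\delta)$, one can take $\rho$ to depend only on $s$. □

*Proof.* Each $P$ in Definition 3 lies in the span of $s+3$ polynomials with orthonormal coefficient vectors. These are either $s+3$ monomials, or $s+2$ monomials together with the normalized remaining part of $p$. For given $p$, the number of such tuples is bounded in terms of $n$ and $s$.

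For any orthonormal tuple in the span of $\mathcal M$, the determinant of its values at $u_1,\dots,u_{s+3}$ is a nonzero polynomial in the sites. Thus $\mathbb P(|\det|\le\epsilon)$ decreases to zero with $\epsilon$. This probability is upper semicontinuous on the compact set of orthonormal tuples, so the convergence is uniform by Dini's theorem. The matrix entries are bounded, so a lower bound on the determinant bounds the smallest singular value from below. A union bound proves the first claim.

For the second, note that each $P$ has at most $2s+2$ terms. Up to relabeling the variables, the number of such sets of monomials is bounded in terms of $s$. Their Gram matrices under the uniform law are therefore bounded below by a positive constant depending only on $s$. Apply Hoeffding's inequality to the at most $(n+1)^{2s+4}$ empirical Gram entries. For the stated $N$, all these empirical Gram matrices keep half of the lower bound, with probability at least $1-\delta$. ∎

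In the next three lemmas, positive constants $c$ and $C$ depend only on $s,\rho,r$. Give each monomial $u^\gamma\in\mathcal M$ the weight
$$w_\gamma=\sigma_f\tilde\eta^\gamma,\qquad\tilde\eta=\eta/\max\{1,\|\eta\|\}.$$
Let $T_j^2$ be the sum of all but the $j$ largest of the $w_\gamma^2$.

**Lemma 2 (Sparse polynomial part).** For each $g$ in the RKHS there is a combination $P$ of the constant and $s+1$ other monomials of $\mathcal M$ such that
$$|P_\gamma|\le C\|g\|_\theta w_\gamma\quad\text{and}\quad\|g-P\|_*\le C\|g\|_\theta T_{s+2}.\qquad□$$

*Proof.* Let $\|g\|_\theta=1$. One of the $s+3$ powers $1,u_i,\dots,u_i^{s+2}$ always contributes to $T_{s+2}$. Hence
$$T_{s+2}\ge\sigma_f\max_i\tilde\eta_i^{\,s+2}.\tag{12}$$

Suppose first that $\|\eta\|>1$. If all $\tilde\eta_i^2\le1/(2s+4)$, the linear monomials alone give $T_{s+2}^2\ge\sigma_f^2/2$. Otherwise (12) gives $T_{s+2}\ge c\sigma_f$. By (3) and $\eta_i\le1$, we have $\|g\|_*\le C\sigma_f$. So $P=0$ works.

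Now suppose that $\|\eta\|\le1$. Let $\mathcal B$ consist of the $s+2$ heaviest monomials, including the constant. Split $u=u'+u''$, where $u'$ carries the at most $(s+2)^2$ variables that occur in $\mathcal B$. Split $\omega$ and $\eta$ in the same way. The linear monomials in $u''$ lie outside $\mathcal B$, so $\sigma_f\|\eta''\|\le T_{s+2}$.

By (3), the derivative of order $j\le2$ of $g(u)-g(u')$ along a unit vector $e$ is at most $\sigma_f$ times the $L^2$ norm of
$$(\omega\cdot e)^j\exp(\mathrm i\omega''\cdot u)-(\omega'\cdot e)^j.$$
For $u$ in the cube, the Gaussian variables $\omega''\cdot u$ and $\omega''\cdot e$ have standard deviation at most $\|\eta''\|$. The variables $\omega\cdot e$ and $\omega'\cdot e$ have standard deviation at most one. Hence $\|g(u)-g(u')\|_*\le CT_{s+2}$.

Finally, expand $g(u')$ at the origin to degree $s+2$, and let $P$ retain the terms in $\mathcal B$. By (4), the coefficient of $u^\gamma$ is at most $Cw_\gamma$. There are at most $C$ discarded terms, each with $w_\gamma\le T_{s+2}$. By (4) and (12), the Taylor remainder has $\|\cdot\|_*$ norm at most $C\sigma_f\max_i\eta_i^{s+3}\le CT_{s+2}$. ∎

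**Lemma 3 (Cost of large weights).** Let the data include $N$ sites that are $\rho$-poised and have variance $\tau^2=N$. Then
$$G(\theta)\ge2\sum_{j=0}^{s+2}\log\max\{1,T_j\}-C.\qquad□$$

*Proof.* Let $K(\eta)$ be the kernel matrix of these sites, divided by $N$. Monotonicity in the data gives $G(\theta)\ge\log\det(I+K(\eta))$.

For a Hermitian matrix $K$, let $S_j(K)$ be the sum of all but its $j$ largest eigenvalues. This is the minimum of $\operatorname{tr}((I-\Pi)K)$ over orthogonal projections $\Pi$ of rank $j$. It is therefore concave, monotone and unitarily invariant.

The matrix $K(\eta)$ is the entrywise product of $K(\tilde\eta)$ and a Gaussian correlation matrix. By the spectral representation of the latter, $K(\eta)$ is an average of diagonal unitary conjugates of $K(\tilde\eta)$. Hence $S_j(K(\eta))\ge S_j(K(\tilde\eta))$.

For $\tilde\eta$, the exponential factor in (5) is at least $e^{-1/2}$ at each site. Put $b_\gamma=N^{-1/2}(u_1^\gamma,\dots,u_N^\gamma)$, where the subscripts index sites. Then
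$$S_j(K(\eta))\ge c\min_{\dim V=j}\ \sum_{u^\gamma\in\mathcal M}w_\gamma^2\operatorname{dist}(b_\gamma,V)^2.$$

Let $j\le s+2$. Any $j+1$ of the vectors $b_\gamma$ have a combination, with coefficients of unit norm, that is orthogonal to $V$. By poisedness this combination has norm at least $\rho$. By Cauchy–Schwarz, their squared distances to $V$ then sum to at least $\rho^2$. So at most $j$ of the $b_\gamma$ have squared distance below $\rho^2/(j+1)$. This proves
$$S_j(K(\eta))\ge cT_j^2.$$

Let $\mathsf e_j$ be the $j$th elementary symmetric function of the eigenvalues of $K(\eta)$. Extending each set of $j$ eigenvalues by one more shows that $(j+1)\mathsf e_{j+1}\ge\mathsf e_jS_j$. For every $i\le s+3$, it follows that
$$\det(I+K(\eta))\ge\mathsf e_i\ge c\prod_{j<i}T_j^2.$$
The $T_j$ are nonincreasing. Take $i$ to be the number of indices $j\le s+2$ with $T_j>1$. ∎

**Lemma 4 (Deterministic certificate).** Let the data include $N$ sites that are $\rho$-poised for $p$ and have variance $\tau^2$. Suppose that all sites lie in $[-r,r]^n$, where $r\ge1$, and that
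$$\sum_j\frac1{\tau_j^2}\le\frac{rN}{\tau^2},\qquad\sum_j\frac{(z_j-p(u_j))^2}{\tau_j^2}\le r.\tag{13}$$
Then every GP trained over $\Theta(\Delta)$ satisfies $\|m-p\|_*\le C\tau/\sqrt N$. □

*Proof.* Scaling $z$, $p$, $\sigma_f$ and the $\tau_j$ by a common factor leaves $J$ unchanged, so let $\tau^2=N$. Order the variables so that $p$ depends only on the first $s$, and $|p_1|$ is the largest slope. Put
$$a_i=\max\{1,|p_i|\}\quad(1\le i\le s),\qquad a_0=\max\{|p_0|,a_1^2\}.$$

*Step 1: a competitor.* Define $\theta^*\in\Theta(\Delta)$ by $\sigma_f=a_0$, $\eta_i=a_i/a_0$ for $i\le s$, and $\eta_i=0$ otherwise. At every site, $\|\eta\circ u\|^2\le C/a_0$ and $|p(u)|\le Ca_0$.

The function $e^{-\|\eta\circ u\|^2/2}p(u)$ therefore differs from $p$ by at most $C$ at the sites. By (5), its squared RKHS norm is at most $s+1$. Hence (2) and (13) give $z^\top Q^{-1}z\le C$ at $\theta^*$.

In (5), the feature of degree zero is bounded at the sites by $a_0$, and the linear features by $ra_i$. The squares of the remaining features sum to at most $a_0^2\|\eta\circ u\|^4/2\le C$. On positive semidefinite matrices, $\log\det(I+\cdot)$ is subadditive and bounded by the trace. With (13), this gives
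$$J(\theta^*)\le2\sum_{i=0}^s\log a_i+C.\tag{14}$$

*Step 2: the trained weights dominate $p$.* From now on, all quantities refer to the trained $\theta$. Put
$$A^2=\max\{1,z^\top Q^{-1}z\},\qquad F=\max\{1,T_{s+2}\},\qquad\bar w_\gamma=\max\{w_\gamma,F\}.$$
By (2) and (13), $\|m\|_\theta\le A$ and $\|m-p\|_N\le CA$. Let $P$ be the polynomial that Lemma 2 associates with $m$. Then $\|p-P\|_N\le CAF$, and poisedness yields
$$\|m-P\|_*+|p-P|\le CAF.\tag{15}$$
Together with the coefficient bounds of Lemma 2, this gives
$$|p_0|\le CA\bar w_0,\qquad a_i\le CA\bar w_{e_i}\quad(1\le i\le s).$$

*Step 3: comparison.* Since $w_0w_{2e_1}=w_{e_1}^2$, we have $\bar w_0\bar w_{2e_1}\ge\max\{\bar w_0,\bar w_{e_1}^2\}$. Therefore
$$\prod_{i=0}^sa_i\le(CA)^{s+2}\,\bar w_0\,\bar w_{2e_1}\prod_{i=1}^s\bar w_{e_i}\le(CA)^{s+2}\prod_{j=0}^{s+1}\max\{1,T_j\}.$$
The last inequality holds because the $s+2$ monomials are distinct, the $(j+1)$th largest weight is at most $T_j$, and $F\le\max\{1,T_j\}$.

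Lemma 3 contains one further factor, namely $F$. Thus
$$J(\theta)\ge A^2+2\log F+2\sum_{i=0}^s\log a_i-2(s+2)\log A-C.$$
Since $J(\theta)\le J(\theta^*)+1$, the terms in $a_i$ cancel against (14). We are left with
$$A^2+2\log F\le2(s+2)\log A+C.$$
As $A,F\ge1$, both are bounded by a constant. The polynomial $p-P$ has at most $2s+2$ terms, each of degree at most $s+2$. So (15) gives $\|m-p\|_*\le C$. ∎

*Proof of Theorem 3.* Condition on the past, and let $p$ be the first-order Taylor polynomial of $f$ at $x_k$, in scaled coordinates. It has at most $s$ nonzero slopes and does not depend on the new sites. At every site, $|f-p|\le L_gsr^2\Delta^2/2$, with $r=1$ in case (b).

The first condition in (13) holds with a constant of the allowed dependence. By Markov's inequality, so does the second, with probability at least $1-(1-\alpha)/2$. Lemma 1 gives poisedness with the same probability, after enlarging $C_s$.

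On both events, Lemma 4 yields $\|m-p\|_*\le C\Delta^2$. Returning to the original coordinates and adding the Taylor error of $f$ proves all claims. ∎

**Remark 2 (Use in probabilistic trust-region methods).** For $s=n$, Theorem 3 restricts $f$ by Assumption 1 alone. Draw $n+3$ new sites at each iteration, average $\max\{1,\lceil\sigma^2/\Delta^4\rceil\}$ evaluations at each, and set $\tau=\Delta^2$. The trained GP then has the model accuracy required in [2]–[4], for any prescribed $\alpha$. The Hessian bound assumed in [5] becomes a conclusion on the trust region, valid on the same event. Old noisy data qualify in part (a) only if their realized errors are $O(\Delta^2)$. □

**Remark 3 (What training gains).** With fixed hyperparameters and $N$ sites, $m$ lies in a space of dimension at most $N$ that does not depend on $f$. A constant $\kappa$ valid for all plants $f=ax_i$, $a\in\mathbb R$, would force each coordinate function into this space with probability at least $\alpha$. That requires $N\ge\alpha n$. The trained GP needs four sites for these plants, in every dimension. □

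**Remark 4 (Plant-model mismatch).** If a nominal model $f_0$ serves as prior mean, as in the reactor study of [5], Theorem 3 applies to $f-f_0$. Then $s$ counts only the inputs on which the mismatch depends. □

## IV. CASE STUDY: A LINEAR PLANT

Linear interpolation in $s$ variables needs $s+1$ sites. We show analytically that the trained GP needs the two further sites, even when the plant is linear.

**Theorem 4 (The number $s+3$ is sharp).** Let $f(x)=x_1+\dots+x_s$ with $2\le s\le n$, and center the trust region at the origin. Draw $N\ge1$ sites as in Theorem 3, with no further data, $\tau=\Delta^2$, and mean square errors at most $\Delta^4$. Train over $\Theta(\Delta)$, and let $\pi(\kappa,\Delta)$ be the probability that $m$ is $\kappa$ fully linear.

**(a)** If $N\le s+1$, then $\lim_{\Delta\to0}\pi(\kappa,\Delta)=0$ for every $\kappa$.

**(b)** If $N=s+2$, there is $\alpha_s<1$ such that $\limsup_{\Delta\to0}\pi(\kappa,\Delta)\le\alpha_s$ for every $\kappa$. □

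*Proof.* Use scaled coordinates and divide all values by $\Delta$. The plant becomes the sum $p(u)$ of the first $s$ coordinates. The assigned variance becomes $\Delta^2$, and the errors tend to zero in probability. We work with $\tilde J=z^\top Q^{-1}z+\log\det Q$, which differs from $J$ by a term independent of $\theta$.

Suppose that $m$ is $\kappa$ fully linear and $\kappa\Delta\le1/2$. Put $A=\|m\|_\theta$ and $b=1/(2\sigma_fA)$. For $i\le s$, representation (3) gives
$$\tfrac12\le\partial_im(0)\le\sigma_f\eta_iA,$$
so that $b\le\eta_i\le1$.

Take the first $N$ monomials from the list $1,u_1,\dots,u_s,u_1^2$. Let $D$ be the sum of their degrees and $V$ the determinant of their values at the sites. Then $D=N-1$ in case (a), and $D=N$ in case (b).

By Oppenheim's inequality for entrywise products, lowering the $\eta_i$ does not increase $\det\bar C$. Lower them to $b$ for $i\le s$ and to zero otherwise. Keeping only the $N$ chosen features in (5) gives
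$$\det Q\ge\tfrac12e^{-sN}\sigma_f^{2N}b^{2D}V^2.$$
Now $z^\top Q^{-1}z\ge A^2$, and $A^2-2N\log(2A)$ is bounded below. With a constant $C$ depending only on $s$,
$$\tilde J(\theta)\ge\log V^2+2(N-D)\log(1/b)-C.$$

Compare this with the parameter $\sigma_f=h>0$, $\eta=(1,0,\dots,0)$. Let $\mu$ be the smallest eigenvalue of its correlation matrix, which is positive when the sites have distinct first coordinates. By training and Hadamard's inequality, full linearity implies
$$\log V^2+2(N-D)\log(1/b)\le\frac{\|z\|^2}{h^2\mu}+N\log(h^2+\Delta^2)+C.\tag{16}$$

*(a)* We claim that $b\to0$ as $\Delta\to0$, uniformly over $\kappa$ fully linear models. Otherwise $\sigma_fA$ stays bounded along a sequence of such models. By (4), their restrictions to the first axis have a subsequence that converges locally uniformly to an entire function bounded on the real line. This function equals $u_1$ on $[-1,1]$, which is impossible.

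Take $h=1$ in (16). The right side is bounded in probability and $V\ne0$ almost surely, whereas $\log(1/b)\to\infty$. So the probability of full linearity tends to zero.

*(b)* Choose the first $s-1$ coordinates of the sites near the origin, and choose numbers $y_j\in[-1,1]$. Set the $s$th coordinate of site $j$ so that $p$ takes the value $hy_j$ there. Replacing the column $u_s$ by $p$ does not change $V$, so $V=hV_1$ with $V_1$ independent of $h$. For a generic choice, $V_1\ne0$ and $\mu>0$. Since $s\ge2$, $\mu$ does not depend on $h$ either.

With exact data and $\Delta=0$, inequality (16) would read
$$2\log h+\log V_1^2\le\|y\|^2/\mu+2N\log h+C.$$
This fails strictly for a small fixed $h$. By continuity, (16) then fails on an open set of designs, for all sufficiently small $\Delta$ and measurement errors. This set involves only the first $s$ coordinates, has positive probability, and does not depend on $\kappa$. ∎

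## V. CONCLUSIONS

A squared exponential GP can be certified as a trust-region model when its hyperparameters are fitted by maximum likelihood, with lengthscales no shorter than the radius. The objective need not belong to any RKHS. Trained on all data as in Algorithm 1, the GP gives almost sure convergence at a rate that adapts to the smoothness of the plant. Trained locally, it is probabilistically fully linear from $s+3$ random sites, and for $s\ge2$ this number is sharp.

The results assume nearly global maximization of the likelihood and do not cover arbitrary local maxima. The constants are not explicit and may grow rapidly with $n$, or with $s$ in Theorem 3(b). Theorem 1 controls the error on average, not at every iteration. We leave open whether a GP trained on all data can be certified with a bounded number of new sites per iteration.
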